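\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Unbounded estimators, moment conditions and uniqueness in multinomial
sequential estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a simple closed region the multinomial probabilities have unique bounded
unbiased estimators based on the stopping point. We study how far boundedness can
be relaxed. With at least three outcomes, and two counts diverging along the
region, a finite moment of order $s>1$ is enough. Examples show that in this class
of regions no moment condition of order $1+o(1)$ is enough, nor is any growth bound
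tending to infinity. They also show that the completeness criterion of Lehmann and
Stein does not extend beyond two outcomes. For simple closed binomial regions we
give a necessary and sufficient condition for uniqueness under finite variance.
Finally we exhibit a three-stage trial with a simple closed region and no uniformly
minimum variance unbiased estimator of any of the probabilities.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When a Random Walk is observed until it meets a boundary, as happens in a
multistage clinical trial, the sample proportions are usually biased. Unbiased
estimators of the step probabilities are obtained by counting paths, following
\cite{gms} for two outcomes and \cite{kremers} and \cite{koike} for $k$ outcomes.
To conclude that they have minimum variance one would like to know that no other
function of the stopping point is unbiased.

For two outcomes this question has two classical answers. Among bounded estimators,
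uniqueness holds on a closed region exactly when the region is simple
\citep{gms,wolfowitz,savage}. Among all estimators, it holds exactly when the
region is simple and closure is lost whenever a boundary point is turned into a
continuation point \citep{ls}. For $k$ outcomes, \cite{br} proved that simplicity,
now meaning convexity of the sections, still gives uniqueness among bounded
estimators; they rely on \cite{kremers} for finite regions. Their theorem does not
settle the question of minimum variance, because on an infinite region a competitor
with finite variance need not be bounded.

This note examines how far the word ``bounded'' can be weakened in the theorem of
Bibbona and Rubba. We give a condition on the behaviour of a simple closed region
near the coordinate axes under which it can be replaced by ``having a finite moment
of order $s>1$''. The condition holds whenever $k\geq3$ and two of the counts
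diverge along the region, and for $k=2$ it is also necessary. We then construct
examples in the opposite direction. One diverging count is not enough. Even when
all counts diverge, uniqueness can fail among estimators of arbitrarily slow
growth, and under any moment condition of order $1+o(1)$. The latter examples exist
for every $k\geq3$ and satisfy both requirements of Lehmann and Stein, so the
multinomial analogue of their theorem is false. We end with a three-stage trial to
which the theorem of Bibbona and Rubba applies, but which has no uniformly minimum
variance unbiased estimator (UMVUE) of any of the probabilities.

\section{Unbiased multinomial estimation with finite moments}\label{theory}

Independent trials have $k\geq2$ outcomes with probabilities
$p=(p_1,\dots,p_k)$. Throughout, $p$ ranges over the open simplex: $p_i>0$ and
$\sum p_i=1$. Let $X_n=(X_n^1,\dots,X_n^k)$ be the vector of counts after $n$
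trials. For $x\in\N^k$ we call $|x|=\sum x_i$ the \emph{order} of $x$ and write
$p^x=\prod p_i^{x_i}$. The points of order $n$ form the set $S_n$. A \emph{path}
moves by the unit vectors $e_1,\dots,e_k$.

A \emph{region} is a set $R\subset\N^k$ containing the origin, each of whose points
can be reached from the origin by a path in $R$. Its \emph{boundary} $B$ consists
of the points $x+e_i\notin R$ with $x\in R$. Put $R_n=R\cap S_n$ and
$B_n=B\cap S_n$. Sampling stops at the first time $N$ with $X_N\notin R$. For
$y\in R\cup B$ let $\kappa(y)\geq1$ count the paths from the origin to $y$ whose
points before $y$ lie in $R$. Then $\PP_p(X_N=y)=\kappa(y)p^y$ for $y\in B$. The
region is
\begin{itemize}
\item \emph{closed} if $N<\infty$ almost surely for every $p$;
\item \emph{simple} if, for every $n$, each point of $S_n$ in the convex hull of
$R_n$ belongs to $R_n$;
\item \emph{minimal} if for every $y\in B$ there is a $p$ under which the walk
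started at $y$ has positive probability of never meeting $B$ again.
\end{itemize}
Minimality is the second requirement of \cite{ls}.

Since $X_N$ is sufficient, by an \emph{estimator} we mean a function on $B$
evaluated at $X_N$. An \emph{estimator of zero} is an estimator $\Delta$ with
$\E_p|\Delta|<\infty$ and $\E_p\Delta=0$ for every $p$. On a closed region the
path-counting estimators
\begin{equation}\label{est}
\hat p_i=\PP(X_1=e_i\mid X_N)
\end{equation}
are unbiased for $p_i$ and take values in $[0,1]$.

\begin{theorem}[\cite{br}]\label{old}
On a simple closed region every bounded estimator of zero vanishes identically.
\end{theorem}

For unbounded estimators the position of $R$ relative to the axes matters. We say
that $R$ \emph{approaches the $i$-th axis} if every $R_n$ is nonempty and
$\max_{x\in R_n}x_i/n\to1$. The index $i$ is \emph{critical} if $R$ approaches the
$i$-th axis but does not contain all the points $ne_i$. With the convention
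$\min\emptyset=\infty$, the $i$-th count \emph{diverges} if
$\min_{x\in R_n}x_i\to\infty$, and two distinct indices $i,j$ are \emph{linked} if
\[
\min_{x\in R_n}\ \sum_{l\neq i,j}x_l\longrightarrow\infty .
\]
The linked pairs are the edges of a graph $G(R)$ on $\{1,\dots,k\}$.

\begin{theorem}\label{main}
Let $R$ be simple and closed, and suppose that every connected component of $G(R)$
contains an index which is not critical. Let $s>1$. If $\Delta$ is an estimator of
zero with $\E_p|\Delta|^s<\infty$ for every $p$, then $\Delta\equiv0$. In
particular $\hat p_i$ is the only unbiased estimator of $p_i$ with finite variance,
and it is the UMVUE.
\end{theorem}

\begin{corollary}\label{cor}
The conclusions of Theorem \ref{main} hold for every simple closed region whose
graph is connected. This is the case if $k\geq3$ and two of the counts diverge.
\end{corollary}

The arguments of Savage and of Bibbona and Rubba let $p$ tend to a vertex of the
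simplex, using a bound on $\Delta$ that is uniform in $p$. Our hypothesis allows
$\E_p|\Delta|^s$ to blow up at any rate near the vertices. We work instead with the
polynomials $\E_p[\Delta;N\leq n]$, whose bounded degree lets us carry estimates
from the interior of the simplex to a vertex. Two lemmas are needed; their proofs
follow those of the theorem and the corollary. Write $x\preceq_i w$ when
$x_l\leq w_l$ for all $l\neq i$.

\begin{lemma}\label{geom}
Let $R$ be simple.
\begin{enumerate}
\item[(a)] For every $y\in B_m$ there is an $i$ such that no $x\in R_m$ satisfies
$x\preceq_i y$.
\item[(b)] If no $x\in R_m$ satisfies $x\preceq_i w$, then no $x\in R\cup B$ of
order greater than $m$ does.
\item[(c)] If $R$ is closed, there is an axis which it does not approach.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{poly}
Let $\eta,\gamma>0$ and $V=\{v\in(0,\infty)^{k-1}:\sum v_l<\eta\}$. For $n$ in an
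infinite set $I\subset\N$ let $Q_n$ be a real polynomial in $v$ of degree at most
$n$. If $\sup_{n\in I}e^{\gamma n}|Q_n(v)|<\infty$ for each $v\in V$, then the
coefficient in $Q_n$ of any fixed monomial tends to zero along $I$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $\Delta\not\equiv0$. Put $a(y)=\Delta(y)\kappa(y)$ on $B$ and $a=0$
elsewhere, and define $q$ on $\N^k$ recursively by
\begin{equation}\label{rec}
q(x)=a(x)+\sum_{l:\,x_l>0}q(x-e_l).
\end{equation}
Since $\sum p_l=1$, induction on $n$ gives the middle equality in
\begin{equation}\label{Fn}
F_n(p):=\sum_{x\in S_n}q(x)p^x=\sum_{|y|\leq n}a(y)p^y=-\E_p[\Delta;N>n],
\end{equation}
and the last one holds because $\E_p\Delta=0$.

Call an index $i$ \emph{free} if there are $m$ and $w\in S_m$ such that
$q(w)\neq0$ and no $x\in R_m$ satisfies $x\preceq_i w$. Free indices exist. Indeed,
if $m$ is the least order at which $\Delta$ is not identically zero, then $q=a$ on
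$S_m$, and Lemma \ref{geom}(a) applies to any $w\in B_m$ with $\Delta(w)\neq0$. We
shall show that an index linked to a free index is free, and that every free index
is critical. A whole component of $G(R)$ then consists of critical indices,
contrary to the hypothesis.

\emph{Step 1: the value $q(w)$ persists along a ray.}
Let $i$ be free, with $m$ and $w$ as in the definition. Among the points
$x\in S_m$ with $x\preceq_i w$ and $q(x)\neq0$ take one with the largest $i$-th
coordinate, and rename it $w$. The set $D=\{x\in\N^k:x\preceq_i w\}$ is still
disjoint from $R_m$, and now $q$ vanishes on $D\cap S_m$ except at $w$. For
$n\geq m$ put $w^n=w+(n-m)e_i$. We claim that
\begin{equation}\label{ray}
q(w^n)=q(w),\qquad q(x)=0\quad\text{for all other }x\in D\cap S_n .
\end{equation}
By Lemma \ref{geom}(b), $a$ vanishes at the points of $D$ of order greater than
$m$. All predecessors of a point of $D$ lie in $D$, and the only successor of $w^n$
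in $D$ is $w^{n+1}$. Hence \eqref{ray} follows from \eqref{rec} by induction.

\emph{Step 2: an index $j$ linked to $i$ is free.}
For large $n$ every $x\in R_n$ satisfies
\[
\sum_{l\neq i,j}x_l>\sum_{l\neq i,j}w_l=\sum_{l\neq i,j}w^n_l ,
\]
so $x\preceq_j w^n$ fails. Since $q(w^n)\neq0$, the index $j$ is free.

\emph{Step 3: $i$ is critical.}
We have $me_i\preceq_i w$, so $me_i\notin R$. Suppose that $R$ does not approach
the $i$-th axis. Then there are $\eta\in(0,1/2)$ and an infinite set $I$ of orders
$n\geq m$ such that $x_i\leq(1-2\eta)n$ for all $n\in I$ and $x\in R_n$. For
$v=(v_l)_{l\neq i}\in V$ let $p(v)$ have coordinates $p_l=v_l$ for $l\neq i$ and
$p_i=1-\sum v_l>1-\eta$. Put $Q_n(v)=F_n(p(v))$, a polynomial of degree at most
$n$. For $n\in I$, Hoeffding's inequality gives
\[
\PP_{p(v)}(N>n)\leq\PP_{p(v)}\big(X_n^i\leq(1-2\eta)n\big)\leq e^{-2\eta^2n}.
\]
By \eqref{Fn} and H\"older's inequality,
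\[
|Q_n(v)|\leq\big(\E_{p(v)}|\Delta|^s\big)^{1/s}e^{-\gamma n},
\qquad\gamma=2\eta^2(1-1/s)>0 .
\]
By Lemma \ref{poly} the coefficient of $\prod_{l\neq i}v_l^{w_l}$ in $Q_n$ tends to
zero along $I$. On the other hand
\[
Q_n(v)=\sum_{x\in S_n}q(x)\Big(1-\sum_{l\neq i}v_l\Big)^{x_i}
\prod_{l\neq i}v_l^{x_l},
\]
and only points $x\in D$ can contribute to that coefficient. By \eqref{ray} it
equals $q(w)\neq0$ for every $n\geq m$, a contradiction. So $i$ is critical.

This proves $\Delta\equiv0$. The statements on $\hat p_i$ follow by taking $s=2$.
By the Rao--Blackwell theorem its variance is also minimal among unbiased
statistics that use the whole path.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{geom}(c) some index is not critical, which settles the case of a
connected graph. If the first two counts diverge, then every pair other than
$\{1,2\}$ is linked. For $k\geq3$ the index $3$ is then linked to all the others.
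\end{proof}

\begin{proof}[Proof of Lemma \ref{geom}]
(a) We may assume $R_m\neq\emptyset$. As $y$ lies outside the convex hull of $R_m$,
there is a linear form $L(x)=\sum\lambda_lx_l$ with $L(x)>L(y)$ on $R_m$.
Subtracting a multiple of $\sum x_l$, we may assume that
$\min_l\lambda_l=\lambda_i=0$. Then $x\preceq_i y$ implies $L(x)\leq L(y)$.

(b) A point of $R\cup B$ of order greater than $m$ ends a path through $R_m$. It is
therefore coordinatewise at least as large as some point of $R_m$.

(c) Suppose there are points $x^{n,i}\in R_n$ with $x^{n,i}/n\to e_i$ for every
$i$. The matrix $A_n$ with columns $x^{n,i}/n$ tends to the identity and has column
sums one. Let $K$ be the set of $x\in\N^k$ with $\min_lx_l\geq|x|/(2k)$. For large
$n$ and every $x\in K\cap S_n$, the vector $A_n^{-1}x/n$ has positive entries with
sum one. Thus $x$ is in the convex hull of $R_n$, and $x\in R$. When all
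$p_l=1/k$, the walk eventually stays in $K$ by the strong law of large numbers. By
the Markov property there is then a point of $R$ from which it stays in $R$ forever
with positive probability. That point is reached inside $R$ with positive
probability, so $R$ is not closed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poly}]
We use two classical inequalities for a real polynomial $P$ of degree at most $n$
\citep[Section 5.1]{be}. Remez's inequality states that if $E\subset[0,1]$ has
measure $\lambda>0$ and $\xi=2/\lambda-1$, then
\[
\max_{[0,1]}|P|\leq T_n(\xi)\sup_E|P|
\leq\big(\xi+\sqrt{\xi^2-1}\big)^n\sup_E|P|,
\]
where $T_n$ is the Chebyshev polynomial. Markov's inequality states that
$\max_{[0,1]}|P'|\leq2n^2\max_{[0,1]}|P|$.

Fix $v\in V$. The measurable sets
\[
E_M=\{t\in(0,1]:|Q_n(tv)|\leq Me^{-\gamma n}\text{ for all }n\in I\}
\]
increase to $(0,1]$ as $M\to\infty$. Choose $M$ so that the measure of $E_M$ gives
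$\xi+\sqrt{\xi^2-1}\leq e^{\gamma/2}$. Then $|Q_n(tv)|\leq Me^{-\gamma n/2}$ for
all $t\in[0,1]$ and $n\in I$. The coefficient of $t^d$ in $Q_n(tv)$ is
$Q_{n,d}(v)$, where $Q_{n,d}$ is the homogeneous part of $Q_n$ of degree $d$.
Applying Markov's inequality $d$ times,
\[
|Q_{n,d}(v)|\leq(2n^2)^dMe^{-\gamma n/2}\longrightarrow0 .
\]
For fixed $d$ the polynomials $Q_{n,d}$ lie in a finite-dimensional space, and they
tend to zero at every point of the open set $V$. Their coefficients therefore tend
to zero.
\end{proof}

\section{Examples}\label{examples}

We now show that the conclusion of Theorem \ref{main} fails if either the condition
on the graph or the moment condition is dropped. Our estimators come from
restarting the walk at a boundary point, a device that goes back to \cite{gms} and
\cite{ls}.

Fix $y\in B$ and let $\PP^y_p$ be the law of the walk started from $y$ at time
$|y|$. Let $T>|y|$ be a stopping time of this walk with $X_T\in B$ whenever
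$T<\infty$. Let $\kappa_y(z)$ count the paths from $y$ to $z$ on which $T=|z|$, and
set
\begin{equation}\label{restart}
\Delta_y(y)=-\frac1{\kappa(y)},\qquad
\Delta_y(z)=\frac{\kappa_y(z)}{\kappa(z)}\quad(z\in B,\ z\neq y).
\end{equation}
For $z\neq y$ we have
$\Delta_y(z)\PP_p(X_N=z)=p^y\,\PP^y_p(T<\infty,X_T=z)$. Hence $\Delta_y$ is
integrable and
\begin{equation}\label{mean}
\E_p\Delta_y=-p^y\,\PP^y_p(T=\infty).
\end{equation}

\subsection{Regions approaching an axis}

\begin{theorem}\label{binomial}
Let $k=2$, let $R$ be simple and closed, and let $s>1$. A nonzero estimator of zero
with finite $s$-th moment for every $p$ exists if and only if $R$ has a critical
index. In that case there is one with finite moments of all orders.
\end{theorem}

\begin{proof}
If no index is critical, apply Theorem \ref{main}. Suppose that the index $2$ is
critical. Put $\ell_n=\min_{x\in R_n}x_1$ and $b_n=(\ell_n,n-\ell_n)\in R$. The
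sequence $\ell_n$ is nondecreasing, because every point of $R_{n+1}$ has a
predecessor in $R_n$, and $\ell_n=o(n)$. Let $y=me_2$ be the first point of the
axis outside $R$. Then $y\in B$ and $\ell_m\geq1$.

Start the walk at $y$ and let $\sigma>m$ be the first $n$ with $X^1_n\geq\ell_n$.
It is finite almost surely by the strong law. Since
$X^1_{\sigma-1}<\ell_{\sigma-1}\leq\ell_\sigma$, we have $X_\sigma=b_\sigma\in R$.
Let $T$ be the first exit from $R$ after $\sigma$. It is finite almost surely
because $R$ is closed and each $b_n$ can be reached inside $R$. By \eqref{mean},
$\Delta_y$ is a nonzero estimator of zero.

Let $\kappa(b_n,z)$ count the paths from $b_n$ to $z$ whose points before $z$ lie
in $R$. For the walk started at the origin put $H_n=\{N>n,\ X_n=b_n\}$, so that
$\PP(H_n\mid X_N=z)=\kappa(b_n)\kappa(b_n,z)/\kappa(z)$. At most $\binom n{\ell_n}$
paths lead from $y$ to $b_n$, and $\kappa(b_n)\geq1$. Thus for $z\neq y$
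\[
0\leq\Delta_y(z)\leq\sum_{n>m}\binom n{\ell_n}\frac{\kappa(b_n,z)}{\kappa(z)}
\leq\sum_{n>m}\binom n{\ell_n}\PP(H_n\mid X_N=z).
\]
By the inequalities of Minkowski and Jensen, for any $r\geq1$ the $L^r(\PP_p)$ norm
of the right-hand side is at most
\[
\sum_{n>m}\binom n{\ell_n}\PP_p(H_n)^{1/r}
\leq\sum_{n>m}\binom n{\ell_n}^{1+1/r}p_2^{(n-\ell_n)/r}.
\]
This is finite, since $\ell_n=o(n)$ implies $\binom n{\ell_n}=e^{o(n)}$.
\end{proof}

This criterion differs from both classical ones. A region consisting of a single
infinite path is always simple and closed. For the path
$x_1=\lfloor\sqrt n\rfloor$, uniqueness holds among bounded estimators but not
under finite variance. For a path with $\liminf x_1/n=0$ and $\limsup x_1/n=1$, it
holds under finite variance. It fails there among all estimators, by the theorem of
Lehmann and Stein, because every restarted walk crosses the path almost surely.

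\begin{corollary}\label{lump}
Let $k\geq2$ and let $A$ be a nonempty proper subset of $\{1,\dots,k\}$. There is a
simple closed region whose critical indices are the elements of $A$, whose graph is
the union of the complete graphs on $A$ and on its complement, and which has a
nonzero estimator of zero with finite moments of all orders.
\end{corollary}

\begin{proof}
Take $R_n=\{x\in S_n:\sum_{l\notin A}x_l=\lfloor\sqrt n\rfloor\}$. This region is
simple. The pair $(\sum_{l\notin A}X^l_n,\sum_{l\in A}X^l_n)$ is a binomial walk,
stopped when it leaves the first of the two paths above. So $R$ is closed, and
Theorem \ref{binomial} supplies the estimator. The axes approached are those with
index in $A$, and $e_i\notin R$ for $i\in A$. Both block sums diverge, so two
indices in the same block are linked. If $i\in A$ and $j\notin A$, then every $R_n$
has a point supported on $\{i,j\}$, so $i$ and $j$ are not linked.
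\end{proof}

By Lemma \ref{geom}(c), a component of $G(R)$ violating the hypothesis of Theorem
\ref{main} is a proper subset $A$. Corollary \ref{lump} then gives a counterexample
with at least the same links and no additional critical indices. In this sense the
hypothesis cannot be weakened. The choice $A=\{2,\dots,k\}$ shows that one
diverging count does not suffice in Corollary \ref{cor}, and that for $k=2$ two do
not.

\subsection{A region turning around the barycentre}

\begin{theorem}\label{turn}
Let $k\geq3$, and suppose that one of the following is given:
\begin{enumerate}
\item[(a)] a sequence $\omega(n)\geq1$ tending to infinity;
\item[(b)] a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ with
$\log\psi(t)=o(\log t)$ as $t\to\infty$.
\end{enumerate}
Then there is a simple, closed and minimal region which approaches no axis, along
which every count diverges, and which has a nonzero estimator of zero $\Delta$
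satisfying, respectively,
\begin{enumerate}
\item[(a)] $|\Delta(z)|\leq\omega(|z|)$ for all $z\in B$;
\item[(b)] $\E_p\big[|\Delta|\,\psi(|\Delta|)\big]<\infty$ for every $p$.
\end{enumerate}
\end{theorem}

The sections of the region will turn around the barycentre $c=(1/k,\dots,1/k)$ and
slowly close in on it. A restarted walk can escape when $p=c$, which makes the
region minimal, but it is caught for every other $p$. Each estimator
\eqref{restart} then has mean zero except at one value of the parameter, and a
combination of two of them has mean zero everywhere. With two outcomes there is no
room to go around $c$.

\begin{proof}
\emph{Step 1: the region.}
Take even integers $0=N_0<N_1<\cdots$ and real numbers $\delta_j$ such that
\begin{equation}\label{par}
N_j\geq2kN_{j-1},\qquad\frac{N_j}{N_{j-1}}\to\infty,\qquad
\frac1{12j}\leq\delta_j\leq\frac1{12},\qquad\delta_j\to0 .
\end{equation}
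They will be specified in Steps 4 and 5. Note that $N_j\geq2^j$ for $j\geq1$. Put
$M_j=N_j-N_{j-1}$ and $\theta_j=1/k+\delta_j\leq5/12$, and let
$i_j\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. Define $z^0=0$ and
\[
z^j=z^{j-1}+\tfrac12M_j\,(e_{i_j}+e_{i_{j+1}}),
\]
and for $N_{j-1}\leq n<N_j$ set
\[
R_n=\{z^{j-1}+u:\ u\in S_{n-N_{j-1}},\ u_{i_j}\geq\theta_j|u|\}.
\]
In particular $R_{N_j}=\{z^j\}$.

If $u_{i_j}\geq\theta_j|u|$, the path from $0$ to $u$ that takes all its steps
$e_{i_j}$ first satisfies the same inequality throughout. Hence every point of $R$,
including each $z^j$, can be reached inside $R$. Also, every point
$z^{j-1}+u\neq z^j$ with $u\in S_{M_j}$ and $u_{i_j}\geq\theta_jM_j$ belongs to
$B$.

The region is simple because its sections are defined by linear inequalities. It is
closed because the probability of going from $z^{j-1}$ to $z^j$ is at most
$\binom{M_j}{M_j/2}2^{-M_j}\leq1/2$. Every count diverges because every coordinate
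of $z^j$ does. No axis is approached because
$z^j_l\leq N_{j-1}+M_j/2\leq7N_j/12$ for all $l$.

For $j\geq2$ we have
$z^{j-1}_{i_j}\geq M_{j-1}/2\geq5N_{j-1}/12\geq\theta_jN_{j-1}$. So for every
$j\geq1$, $x_{i_j}\geq\theta_j|x|$ on $R_n$ when $N_{j-1}\leq n<N_j$. Passing to
successors,
\begin{equation}\label{side}
x_{i_j}\geq\theta_j|x|-1\qquad\text{for }x\in R\cup B,\quad N_{j-1}<|x|\leq N_j .
\end{equation}

\emph{Step 2: the region is minimal.}
By \eqref{par} and \eqref{side} there is a $j_0$ such that, for $j\geq j_0$,
\begin{equation}\label{tube}
x_{i_j}>|x|/k+|x|^{2/3}\qquad\text{for }x\in R\cup B,\quad N_{j-1}<|x|\leq N_j .
\end{equation}
Let $y\in B$. By Lemma \ref{geom}(a,b) there is an $i$ with
$y+te_i\notin R\cup B$ for all $t\geq1$. Choose $j\geq j_0$ with $i_j\neq i$ and
$N_{j-1}>k|y|$. From $y$, follow this ray up to order $N_{j-1}$. Next raise every
coordinate other than the $i_j$-th to $N_{j-1}$, and then raise the $i_j$-th to
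$N_{j-1}$. After the ray, the points visited have order in $(N_{j-1},N_j]$ and
satisfy $x_{i_j}\leq|x|/k$. By \eqref{tube} they avoid $R\cup B$.

We have reached the diagonal. Taking the steps $e_1,\dots,e_k$ in turn, we reach
diagonal points of arbitrarily large order $n'$, again avoiding $R\cup B$ by
\eqref{tube}. Under $p=c$, Hoeffding's inequality and \eqref{tube} show that the
walk started from such a point meets $B$ with probability at most
$\sum_{n>n'}e^{-2n^{1/3}}$. This is less than one for large $n'$. Hence $R$ is
minimal.

\emph{Step 3: the estimator.}
Let
\[
D_j=\big\{z^{j-1}+u:\ u\in S_{M_j},\ u_{i_j}\geq(\theta_j+\delta_j)M_j,\
\min_lu_l\geq\delta_jM_j\big\}.
\]
As $k\geq3$, the vector $z^j-z^{j-1}$ has a zero coordinate, so $D_j\subset B$. The
points $y=z^k+e_2$ and $y'=z^k+e_3$ belong to $B$, since $i_{k+1}=1$. Define
$\Delta_y$ and $\Delta_{y'}$ by \eqref{restart} with
\[
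T=\min\{N_j:\ j>k,\ X_{N_j}\in D_j\}.
\]
The estimates below are written for $y$ and hold equally for $y'$.

Let $p\neq c$. Choose $i$ with $p_i>1/k$, and $\varepsilon>0$ smaller than
$p_i-1/k$ and than every $p_l$. Since $N_{j-1}/N_j\to0$ and $\delta_j\to0$, for
large $j$ with $i_j=i$ the set $D_j$ contains every $x\in S_{N_j}$ with
$\max_l|x_l/N_j-p_l|\leq\varepsilon$. By Hoeffding's inequality there is a
$\beta=\beta(p)>0$ with $\PP^y_p(T>N_j)\leq e^{-\beta N_j}$ for all large such $j$.
The value $i$ occurs among any $k$ consecutive $i_j$. Therefore
\begin{equation}\label{tail}
\PP^y_p(T\geq N_j)\leq e^{-\beta N_{j-k}}\qquad\text{for all large }j .
\end{equation}
In particular $T<\infty$ almost surely, and \eqref{mean} gives
$\E_p\Delta_y=\E_p\Delta_{y'}=0$ for every $p\neq c$.

Choose $\alpha,\alpha'$ with $|\alpha|+|\alpha'|=1$ and
$\alpha\E_c\Delta_y+\alpha'\E_c\Delta_{y'}=0$. Then
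$\Delta=\alpha\Delta_y+\alpha'\Delta_{y'}$ is an estimator of zero. It is nonzero,
because $\Delta(y)=-\alpha/\kappa(y)$ and $\Delta(y')=-\alpha'/\kappa(y')$. Since
$|\Delta|\leq\max(|\Delta_y|,|\Delta_{y'}|)$, it remains to obtain (a) or (b) for
$\Delta_y$. This estimator is supported on $y$ and the sets $D_j$ with $j>k$, and
$|\Delta_y(y)|\leq1$.

\emph{Step 4: the growth bound (a).}
Let $z=z^{j-1}+u\in D_j$. We first show that
\begin{equation}\label{cycle}
\kappa(z)\geq\delta_j\,\frac{M_j!}{\prod_lu_l!},
\end{equation}
by the cyclic shift argument of \cite{dm}. Take any path from $0$ to $u$. Give the
weight $1-\theta_j$ to each step $e_{i_j}$ and the weight $-\theta_j$ to every other
step. Repeat the weights periodically and let $s_t$ be their partial sums. Over one
period $s_t$ increases by at least $\delta_jM_j$.

Call $t$ \emph{good} if $s_r>s_t$ for all $r>t$. Good times exist and form a
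periodic set. If $t$ is good, the next good time $t'$ is the last time at which
$\min_{r>t}s_r$ is attained, so $s_{t'}\leq s_{t+1}\leq s_t+1$. Each period thus
contains at least $\delta_jM_j$ good times. A cyclic shift of the path beginning at
a good time has positive partial sums; started from $z^{j-1}$, it stays in $R$ until
it reaches $z$. Averaging over all paths and all $M_j$ shifts gives \eqref{cycle}.

The number $\kappa_y(z)$ is at most the total number $N_j!/\prod_lz_l!$ of paths
from the origin to $z$. Using $u_l\geq\delta_jM_j$ and $N_j\leq2M_j$,
\[
0\leq\Delta_y(z)\leq\frac1{\delta_j}\,\frac{N_j!}{M_j!}\prod_l\frac{u_l!}{z_l!}
\leq\frac1{\delta_j}\Big(\frac{N_j}{\delta_jM_j}\Big)^{N_{j-1}}
\leq\Big(\frac2{\delta_j}\Big)^{N_{j-1}+1}.
\]
The last bound does not involve $N_j$. Take $\delta_j=1/(12j)$ and choose the even
integers $N_j\geq2kjN_{j-1}$ successively, so large that $\omega(N_j)$ exceeds this
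bound. Then \eqref{par} and (a) hold.

\emph{Step 5: the moment bound (b).}
Put $\varepsilon_j=\sup_{n\geq2^j}n^{-1}\log\psi(k^n)$, which decreases to zero.
Choose nondecreasing integers $\rho_j\geq2k$ tending to infinity so slowly that
$\rho_j^k\varepsilon_j\to0$. Set $N_1=2$, $N_j=\rho_jN_{j-1}$ for $j\geq2$, and
\[
\delta_j=\min\Big\{\frac1{12},\ \max\Big(\frac1{12j},\sqrt{2\varepsilon_j}\Big)\Big\}.
\]
Then \eqref{par} holds. On $D_j$ we have $0\leq\Delta_y\leq k^{N_j}$, so
\[
\E_p\big[|\Delta_y|\,\psi(|\Delta_y|)\big]
\leq\psi(1)+\sum_{j>k}\PP^y_p(T=N_j)\,e^{\varepsilon_jN_j}.
\]
For $p\neq c$ the series converges by \eqref{tail}, because
$\varepsilon_jN_j\leq\varepsilon_j\rho_j^kN_{j-k}=o(N_{j-k})$. For $p=c$ and large
$j$, \eqref{side} and Hoeffding's inequality give
\[
\PP^y_c(T=N_j)\leq\exp\big(-2(\delta_jN_j-1-|y|)^2/N_j\big)\leq e^{-\delta_j^2N_j}.
\]
Since $\varepsilon_j\leq\delta_j^2/2$ for large $j$ and
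$\delta_j^2N_j\geq2^j/(12j)^2$, the series converges in this case too.
\end{proof}

The exclusion of the faces of the simplex plays no part in this example. The bound
in Step 1 shows that the region is closed there as well, and $\Delta$ has mean zero
there because it is supported on points with all coordinates positive.

\section{Minimum variance estimation and multistage trials}\label{trial}

In Theorem \ref{turn} the estimators \eqref{est} are still the UMVUEs, by Corollary
\ref{cor}. We now give a simple, closed and minimal region on which they are not.
As in \cite{zee} and \cite{br}, each patient is classified as a response (outcome
1), a non-response (outcome 2) or an early progression (outcome 3). The design is
chosen for ease of computation and is not a practical proposal.
\begin{enumerate}
\item Treat up to three patients, ending the trial at the first early progression.
Go on only if all three respond.
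\item Treat up to three more, ending the trial at the first outcome other than an
early progression. Go on if all three progress.
\item Treat further patients until the next response.
\end{enumerate}
The sections of the region are
\[
R_n=\begin{cases}
\{x\in S_n:x_3=0\},&n\leq2,\\
\{(3,0,n-3)\},&3\leq n\leq5,\\
\{x\in S_n:x_1=3,\ x_3\geq3\},&n\geq6 .
\end{cases}
\]

\begin{theorem}\label{noumvue}
This region is simple, closed and minimal, and it has a nonzero estimator of zero
with finite moments of all orders. For each $i$ and each $p$, some unbiased
estimator of $p_i$ has smaller variance than $\hat p_i$ at $p$. None of
$p_1,p_2,p_3$ has a UMVUE.
\end{theorem}

The last assertion uses the following lemma, which is proved afterwards. It also
limits what any counterexample can achieve: on a simple closed region $\hat p_i$
cannot be improved at all values of $p$ at once.

\begin{lemma}\label{adm}
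Let $R$ be simple and closed. If $U$ is an unbiased estimator of $p_i$ whose
variance is at most that of $\hat p_i$ for every $p$, then $U=\hat p_i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{noumvue}]
Simplicity is clear from the sections, and the region is closed because $p_1>0$.
The boundary consists of the points
\[
(a,b,1)\ \ (a+b\leq2),\qquad(a,b,0)\ \ (a+b=3,\ b\geq1),\qquad(3,1,t)\ \ (t\leq2),
\]
together with points having $x_1=4$. A walk that reaches $x_1=5$ never meets $B$
afterwards, so the points with $x_1=4$ escape in one step. The set
$Z=\{x:x_2\geq2,\ x_3\leq2,\ |x|\geq4\}$ is disjoint from $B$, and repeated steps
$e_1$ lead within $Z$ to $x_1\geq5$. Points of the second and third kinds enter $Z$
by a step $e_2$. Points of the first kind enter it by the steps $e_3,e_2,e_2$
without meeting $B$. So $R$ is minimal.

Let $\Delta$ equal $1$, $-2$ or $1$ if the trial is ended by an early progression
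of the first, second or third patient respectively. Let $\Delta=-\binom{N-4}3$ if
the trial ends in the third stage, and $\Delta=0$ otherwise. This is a function of
$X_N$. All its moments are finite, because $N$ has a geometric tail. The first
stage contributes
\[
p_3\big(1-2(1-p_3)+(1-p_3)^2\big)=p_3^3
\]
to $\E_p\Delta$. The third stage is reached with probability $p_1^3p_3^3$, and
contributes
\[
-p_1^3p_3^3\sum_{r\geq0}\binom{r+3}3(1-p_1)^rp_1=-p_3^3 .
\]
Hence $\Delta$ is an estimator of zero.

By \eqref{est}, $\E_p[\hat p_i\Delta]=\E_p[\Delta;X_1=e_i]$. For $i=1,2,3$ this
equals
\[
-p_1p_3(1+p_3)-p_3^3,\qquad-p_2p_3(1+p_3),\qquad p_3 .
\]
None of these vanishes. For a fixed $p$, take the constant
$\lambda=\E_p[\hat p_i\Delta]/\E_p\Delta^2$. Then $\hat p_i-\lambda\Delta$ is
unbiased and has strictly smaller variance than $\hat p_i$ at that $p$. By Lemma
\ref{adm} a UMVUE would have to equal $\hat p_i$, so none exists.
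\end{proof}

\begin{proof}[Proof of Lemma \ref{adm}]
We combine the limiting argument of \cite{savage} and \cite{br} with a bound on the
second moment. Put $\Delta=U-\hat p_i$. The hypothesis and $0\leq\hat p_i\leq1$
give
\[
\E_p\Delta^2\leq-2\E_p[\hat p_i\Delta]\leq2\E_p|\Delta|
\leq2\big(\E_p\Delta^2\;\PP_p(\Delta\neq0)\big)^{1/2},
\]
so that $\E_p\Delta^2\leq4\PP_p(\Delta\neq0)$.

Suppose $\Delta\not\equiv0$. Let $m$ be the least order at which $\Delta$ is not
identically zero, and let $C$ be its support in $B_m$. By simplicity there is a
linear form $L(x)=\sum\lambda_lx_l$ that is strictly smaller at some point of $C$
than at every point of $R_m$. After a small perturbation $L$ is injective on $S_m$.
After subtracting a multiple of $\sum x_l$, one coefficient $\lambda_h$ is zero and
the others are positive. Let $\bar y$ minimize $L$ on $C$ and put $b=L(\bar y)$.
Choose $b'>b$ with $L\geq b'$ on $(C\cup R_m)\setminus\{\bar y\}$.

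Take $p_l=t^{\lambda_l}$ for $l\neq h$ and let $t\downarrow0$, so that $p_h\to1$.
Then $\PP_p(X_N=\bar y)\sim\kappa(\bar y)t^b$. The event
$H=\{\Delta\neq0,\ X_N\neq\bar y\}$ forces
$X_m\in(C\cup R_m)\setminus\{\bar y\}$, so $\PP_p(H)=O(t^{b'})$. It follows that
$\E_p\Delta^2=O(t^b)$. As $\E_p\Delta=0$,
\[
|\Delta(\bar y)|\,\PP_p(X_N=\bar y)\leq\big(\E_p\Delta^2\;\PP_p(H)\big)^{1/2}
=O\big(t^{(b+b')/2}\big),
\]
which is false for small $t$.
\end{proof}

\section{Conclusion}

For simple closed regions with $k\geq3$ and two diverging counts, boundedness in
Theorem \ref{old} can be replaced by a finite moment of any order $s>1$. Over this
class it cannot be replaced by a moment condition of order $1+o(1)$ or by a growth
bound tending to infinity, even if the region is required to be minimal. For simple
closed binomial regions, Theorem \ref{binomial} decides uniqueness under finite
variance in every case. For $k\geq3$ the hypothesis of Theorem \ref{main} is sharp
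in the sense of Corollary \ref{lump}, but we do not claim that it is necessary for
each individual region. When it fails, the trial of Section \ref{trial} shows that
the unique bounded unbiased estimator need not have minimum variance at any value
of the parameter.

\end{document}
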